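# A Sharp Threshold for Second-Order Lower Bounds on the Expectation of a Convex Function in High Dimension

Claude

*Autonomous unpublished manuscript*

We determine how much of the variance a lower bound on the expectation of a convex function can exploit without exponential work. The random vector has independent components, known through their means, variances, and bounded supports. The function is Lipschitz and is accessed through values and subgradients. For a component with mean $m$, variance $\sigma^2>0$, and support in $[a,b]$, let $\rho=\sigma/\sqrt{(m-a)(b-m)}$ and $\theta=1/(1+\ln(1/\rho))$. We give a convex program whose value is a lower bound at least as strong as the sharp bound for variances $\theta\sigma^2$. With high probability, it can be estimated within any fixed multiple of the Lipschitz constant times the diameter of the support, using a number of evaluations independent of the dimension. The fraction $\theta$ is optimal: for components with common data, any larger fraction requires exponentially many evaluations at small fixed error, even with adaptivity and randomization. The $7^d$-point bound of Dokov and Morton guarantees a fraction of at most $\rho$, which is less than $\theta$ unless $\rho=1$.

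*Key words:* stochastic programming approximations; generalized moment problems; oracle complexity

*MSC2020 subject classification:* Primary: 90C15; secondary: 60E15, 68Q17

**1. Introduction.** This paper finds the limit to which second-order lower bounds on the expectation of a convex function can be strengthened at subexponential cost. The random vector has $d$ independent components, each specified by a mean, a variance, and a bounded interval. The function is accessed through evaluations that return a value and a subgradient, as when a recourse problem is solved.

Jensen's bound [7] needs one evaluation and ignores the variances. Edirisinghe [4] obtains a second-order bound from one distribution on $2^d$ points. Dokov and Morton [3] strengthen it by taking the least of $4^d$ expectations, which involve $7^d$ points. They observe that this restricts the bound to modest dimensions, and they suggest several ways of tightening it further. See Maggioni and Spinelli [10] for a recent survey of bounding methods.

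The sharp bound is the infimum of the expectation over all admissible distributions. We say that a lower bound *captures the fraction $\tau$ of the variance* if, for every convex function, it is at least the sharp bound computed with the variances multiplied by $\tau$. Jensen's bound corresponds to $\tau=0$ and the sharp bound to $\tau=1$. Suppose for now that all components have mean $m$, variance $\sigma^2>0$, and support in $[a,b]$, and put

$$\rho=\frac{\sigma}{\sqrt{(m-a)(b-m)}}\in(0,1],\qquad \theta=\frac{1}{1+\ln(1/\rho)}. \tag{1}$$

Edirisinghe's bound captures the fraction $\rho^2$. The Dokov-Morton bound captures at most $\rho$, whatever its parameters.

Our main result, Theorem 5.2, shows that $\theta$ is an exact threshold. It concerns Lipschitz functions, randomized procedures, and an additive error that is a small fixed multiple of the Lipschitz constant times the diameter of the support. The fraction $\theta$ can be captured with a number of evaluations that does not depend on $d$. Every larger fraction requires $e^{\Omega(d)}$ evaluations. For example, at $\rho=0.01$ Edirisinghe's bound captures $0.01\%$ of the variance, the Dokov-Morton bound captures at most $1\%$, and the threshold is $17.8\%$.

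The same method shows that the exponential cost of the Dokov-Morton bound is intrinsic. Edirisinghe's bound is a single expectation and can be estimated by Monte Carlo. When the parameters of the Dokov-Morton bound are interior to their ranges, estimating it to a small fixed error takes $e^{\Omega(d)}$ evaluations (Corollary 6.1).

Moment problems over product measures reduce to finite-dimensional programs that are in general nonconvex (Owhadi et al. [17]). Jiang and Xie [8] prove NP-hardness of best-case expectations for other ambiguity sets. We know of no earlier threshold of the kind proved here, but several of our tools are established:

- Convexity of an expectation in the quantile functions is an instance of McCann's displacement convexity [12]. Jiang, Chewi, and Pooladian [9] use it to optimize over product measures in variational inference.
- Our algorithm is an entropic stochastic approximation method [16, 18]. Its output is a statistical lower bound, as in Mak, Morton, and Wood [11].
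- Our hard instances use the duality for Wasserstein barycenters (Agueh and Carlier [1]) inside an indistinguishability argument of the type in Nemirovski and Yudin [15]. Vondrák [19] similarly turns the gap of a relaxation into an exponential query bound for submodular maximization.

Section 2 sets up the moment problem and the evaluation model. The new bound is derived in §3 and computed in §4. Section 5 proves the matching impossibility result, §6 treats other kinds of marginal information, and §7 concludes.

**2. A generalized-moment problem and its quantile form.** Let $\xi$ have independent components and support in $\Xi=\prod_{i=1}^d[a_i,b_i]$, with $E\xi_i=m_i$ and $\operatorname{var}\xi_i=\sigma_i^2>0$. We drop the index $i$ when discussing one component, and we write

$$\alpha=m-a,\qquad \beta=b-m,\qquad \ell=b-a,\qquad t^*=\beta/\ell .$$

Necessarily $\sigma^2\le\alpha\beta$. Define $\rho_i$ and $\theta_i$ by (1), and let $D=(\sum_i\ell_i^2)^{1/2}$ be the diameter of $\Xi$. For a continuous convex $f\colon\Xi\to\mathbb R$ and $\tau\in[0,1]^d$, set

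$$G_\tau(f)=\inf\{E^Pf(\xi):\ P\text{ is a product measure on }\Xi,\ E^P\xi_i=m_i,\ \operatorname{var}^P\xi_i=\tau_i\sigma_i^2\ \ \forall i\}. \tag{2}$$

A scalar $\tau$ stands for a constant vector. The sharp bound is $G=G_1$.

One distribution *dominates* another if it gives every convex function at least as large an expectation. Contracting a distribution toward its mean produces a dominated distribution, and so does taking a conditional expectation. By Fubini's theorem, domination of each marginal implies domination of the products. In particular, (2) is unchanged if its variance equations are replaced by $\ge$.

We recall the earlier bounds. Let $A_y=m-\sigma^2/(y-m)$, $B_z=m+\sigma^2/(m-z)$, $A=A_b$, and $B=B_a$. Edirisinghe's bound $EB(f)$ is the expectation of $f$ when each component has the distribution on $\{A,B\}$ with mean $m$. For $y\in[B,b]$ and $z\in[a,A]$, Dokov and Morton use four distributions with mean $m$:

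- $Q_1$ on $\{A_y,B\}$;
- $Q_{1'}$ on $\{A,m,y\}$, with mass $\beta/\ell$ at $A$;
- $Q_2$ on $\{A,B_z\}$;
- $Q_{2'}$ on $\{z,m,B\}$, with mass $\alpha/\ell$ at $B$.

Their bound $L(y,z)$ is the least expectation of $f$ over the $4^d$ products of these marginals [3, Theorem 5.1].

An *instance with constant $\Lambda$* is a convex function $f$ on $\Xi$, together with a Borel choice of a subgradient of Euclidean norm at most $\Lambda$ at every point. The values of $f$ then lie in an interval of length $\Lambda D$. An *evaluation* at $x$ returns $f(x)$ and the chosen subgradient. A *procedure* knows $\Lambda$ and the information on the marginals. It may select evaluation points adaptively and at random, and it outputs a number $V$. Only evaluations are counted.

We use Hoeffding's inequality [6] in its martingale form. Suppose each of $n$ variables lies, conditionally on the preceding ones, in an interval of length $c$. Then their average exceeds the average of their conditional means by more than $r$ with probability at most $\exp(-2nr^2/c^2)$. The same holds for deviations below.

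A distribution on $[a,b]$ is the law of $q(U)$, where $U$ is uniform on $(0,1)$ and $q$ is its nondecreasing, right-continuous quantile function. For independent uniform variables $U_1,\dots,U_d$, let

$$\Phi(q)=Ef(q_1(U_1),\dots,q_d(U_d)).$$

This function is convex in $q=(q_1,\dots,q_d)$. If $f$ is $\Lambda$-Lipschitz, then

$$|\Phi(q)-\Phi(q')|\le\Lambda\Big(\sum_i\|q_i-q_i'\|_{L^2}^2\Big)^{1/2}. \tag{3}$$

Thus, in quantile coordinates, the only nonconvex part of (2) is the variance constraint.

Every quantile function with values in $[a,b]$ can be written uniquely as

$$q_\mu(u)=a+\ell\int\mathbf 1\{u\ge t\}\,d\mu(t)$$

for a probability measure $\mu$ on $[0,1]$. It has mean $m$ exactly when $\int t\,d\mu=t^*$. For bounded measurable $h$, Fubini's theorem gives

$$\operatorname{cov}(h(U),q_\mu(U))=\ell\int\operatorname{cov}(h(U),\mathbf 1\{U\ge t\})\,d\mu(t). \tag{4}$$

**3. A convex second-order lower bound.** We replace each variance constraint by one linear inequality. Define the concave function

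$$\omega(t)=\min\{\alpha t,\ \sigma\sqrt{t(1-t)},\ \beta(1-t)\},\qquad 0\le t\le1.$$

Let $\mathcal C$ be the convex set of quantile functions $q_\mu$ with

$$\int t\,d\mu=t^*,\qquad \ell\int\omega\,d\mu\ge\sigma^2. \tag{5}$$

In terms of the distribution function $F$, the inequality reads $\int_a^b\omega(F(x))\,dx\ge\sigma^2$. Our bound is the value of the convex program

$$R(f)=\inf\{\Phi(q):\ q_i\in\mathcal C_i,\ i=1,\dots,d\}. \tag{6}$$

**Theorem 3.1.** *Let $f\colon\Xi\to\mathbb R$ be continuous and convex, and let $\theta=(\theta_1,\dots,\theta_d)$. Then*

$$\max\{EB(f),\,G_\theta(f)\}\le R(f)\le G(f).$$

*Proof.* We apply (4) to one component, with three choices of $h$.

*Step 1: $R\le G$.* Suppose $q=q_\mu$ has mean $m$ and variance $\sigma^2$. Then

$$\operatorname{cov}(q(U),\mathbf 1\{U\ge t\})=\int_0^t(m-q)\,du=\int_t^1(q-m)\,du.$$

The two integrals show that this covariance is at most $\alpha t$ and at most $\beta(1-t)$. By Cauchy-Schwarz it is at most $\sigma\sqrt{t(1-t)}$. Hence it is at most $\omega(t)$, and (4) with $h=q$ gives $\sigma^2\le\ell\int\omega\,d\mu$. So $q\in\mathcal C$.

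*Step 2: $G_\theta\le R$.* Let $q=q_\mu\in\mathcal C$ and take $h=-\omega'$. Since $\omega(0)=\omega(1)=0$, the function $h$ has mean zero and $\operatorname{cov}(h(U),\mathbf 1\{U\ge t\})=\omega(t)$. By (4) and (5),

$$\sigma^4\le\operatorname{cov}(h(U),q(U))^2\le\operatorname{var}q(U)\int_0^1\omega'(t)^2\,dt. \tag{7}$$

The three pieces of $\omega$ meet at $t_0=\sigma^2/(\alpha^2+\sigma^2)$ and $t_1=\beta^2/(\beta^2+\sigma^2)$, and $t_0\le t_1$. Using $\alpha^2t_0=\sigma^2(1-t_0)$ and $\beta^2(1-t_1)=\sigma^2t_1$, we obtain

$$\begin{aligned}\int_0^1\omega'(t)^2\,dt&=\sigma^2(1-t_0)+\sigma^2t_1+\sigma^2\int_{t_0}^{t_1}\Big(\frac1{4t(1-t)}-1\Big)dt\\&=\sigma^2\Big(1+\frac14\ln\frac{\alpha^2\beta^2}{\sigma^4}\Big)=\frac{\sigma^2}{\theta}.\end{aligned}$$

Thus (7) gives $\operatorname{var}q(U)\ge\theta\sigma^2$ for every $q\in\mathcal C$.

*Step 3: $EB\le R$.* Let $q=q_\mu\in\mathcal C$ and take $h(u)=\mathbf 1\{u\ge t^*\}$. Then

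$$\ell\operatorname{cov}(h(U),\mathbf 1\{U\ge t\})=\min\{\alpha t,\beta(1-t)\}\ge\omega(t).$$

Therefore $\int_{t^*}^1(q-m)\,du\ge\sigma^2/\ell$. It follows that the conditional mean of $q(U)$ is at least $m+\sigma^2/\alpha=B$ on $\{U\ge t^*\}$ and at most $m-\sigma^2/\beta=A$ on $\{U<t^*\}$. These events have probabilities $\alpha/\ell$ and $\beta/\ell$, which are the masses of $B$ and $A$ in Edirisinghe's distribution. That distribution is therefore a contraction of a conditional expectation of $q(U)$, and $q(U)$ dominates it. □

Without the two linear pieces of $\omega$, Step 1 is the known inequality $\sigma\le\int\sqrt{F(1-F)}\,dx$; see Bobkov and Ledoux [2] for this functional. Applying Cauchy-Schwarz to quantile functions, as in Step 2, goes back at least to Moriguti [14].

The next lemma shows that no convex relaxation in quantile coordinates loses less variance.

**Lemma 3.1.** *For every $n\ge1$ there are $n$ two-point distributions on $[a,b]$, each with mean $m$ and variance $\sigma^2$, such that the average of their quantile functions has variance at most $\theta\sigma^2+\sigma^2/n$.*

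*Proof.* Let $s_-=\ln(\sigma/\alpha)$ and $s_+=\ln(\beta/\sigma)$, so that $s_+-s_-=2\ln(1/\rho)$. For $s\in[s_-,s_+]$, consider the distribution with mean $m$ on $\{m-\sigma e^{-s},\,m+\sigma e^s\}\subset[a,b]$. Its quantile function is

$$q^s(u)=m-\sigma e^{-s}+\sigma(e^s+e^{-s})\,\mathbf 1\{u\ge p_s\},\qquad p_s=\frac{e^s}{e^s+e^{-s}}.$$

For $r\le s$, the two indicators have covariance $p_r(1-p_s)$. Hence

$$\operatorname{cov}(q^r(U),q^s(U))=\sigma^2e^{-|r-s|}.$$

In particular, each of these distributions has variance $\sigma^2$.

Let $\nu$ be $\theta/2$ times the sum of Lebesgue measure on $[s_-,s_+]$ and unit masses at $s_-$ and $s_+$. By (1), $\nu$ is a probability measure. For every $s\in[s_-,s_+]$,

$$\int e^{-|r-s|}\,d\nu(r)=\frac\theta2\Big[\big(2-e^{s_--s}-e^{s-s_+}\big)+e^{s_--s}+e^{s-s_+}\Big]=\theta.$$

Draw $s_1,\dots,s_n$ independently from $\nu$. The variance of $n^{-1}\sum_jq^{s_j}(U)$, averaged over the draw, is $\sigma^2/n+(1-1/n)\theta\sigma^2$. Some draw does at least this well. □

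The measure $\nu$ is the normalized weight measure of a line segment in the theory of magnitude (Willerton [20]).

**Corollary 3.1.** *For $f(x)=\sum_i(x_i-m_i)^2$ and all admissible $y$ and $z$,*

$$EB(f)=\sum_i\rho_i^2\sigma_i^2,\qquad L(y,z)\le\sum_i\rho_i\sigma_i^2,\qquad R(f)=\sum_i\theta_i\sigma_i^2,\qquad G_\tau(f)=\sum_i\tau_i\sigma_i^2 .$$

*Moreover, $\rho_i<\theta_i$ whenever $\rho_i<1$.*

*Proof.* All four quantities separate over the components. The value of $G_\tau$ is immediate, and $(m-A)(B-m)=\rho^2\sigma^2$ gives the value of $EB$. The value of $R$ follows from Steps 1 and 2 above, Lemma 3.1, and the convexity of $\mathcal C$.

For $L$, put $w=y-m\ge\sigma^2/\alpha$. The variances of $Q_1$ and $Q_{1'}$ are $\sigma^4/(\alpha w)$ and $\sigma^2(w+\sigma^2/\beta)/\ell$. Their product is

$$\frac{\sigma^6}{\alpha\ell}\Big(1+\frac{\sigma^2}{\beta w}\Big)\le\frac{\sigma^6}{\alpha\ell}\Big(1+\frac\alpha\beta\Big)=\rho^2\sigma^4,$$

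so one of them is at most $\rho\sigma^2$. The last claim follows from $\ln(1/\rho)<1/\rho-1$. □

Table 1 lists the resulting fractions. The comparison of $R$ with $L(y,z)$ concerns their guarantees over all convex functions. We do not claim that $R(f)\ge L(y,z)$ for every $f$.

**Table 1.** Fraction of the variance captured for every convex function.

| $\rho$ | $EB$ | $L(y,z)$, at most | $R$ |
|---|---|---|---|
| 0.5 | 0.25 | 0.5 | 0.591 |
| 0.2 | 0.04 | 0.2 | 0.383 |
| 0.1 | 0.01 | 0.1 | 0.303 |
| 0.01 | 0.0001 | 0.01 | 0.178 |

**Example 3.1.** Give every component the data of [3, Example 4.1], namely $[a,b]=[0,6]$, $m=4$, and $\sigma^2=4$. Let $f(x)=d^{-1}\sum_ix_i^2$. Jensen's bound is $16$, Edirisinghe's is $18$, the best Dokov-Morton bound is about $18.43$, and the sharp bound is $20$. Here

$$R(f)=16+\frac{4}{1+\frac12\ln2}\approx18.97 .$$

**4. Computing the bound.** We state the result for arbitrary convex sets of quantile functions, since §6 needs this generality.

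**Theorem 4.1.** *Let $\mathcal C_i$ be any nonempty convex set of quantile functions with values in $[a_i,b_i]$, $i=1,\dots,d$, and define $R$ by (6). For $N\ge1$ and $\delta\in(0,1)$, let*

$$\varepsilon_N=\frac{2+\sqrt{\ln(N+2)}+\sqrt{\ln(2/\delta)}}{\sqrt{2N}} .$$

*There is a procedure with $N$ evaluations whose output $\bar V$ satisfies, on every instance with constant $\Lambda>0$,*

$$\Pr\big(|\bar V-R(f)|\le\varepsilon_N\Lambda D\big)\ge1-\delta .$$

Thus $\bar V-\varepsilon_N\Lambda D$ is a lower bound on $R(f)$ with confidence $1-\delta$, and $\varepsilon_N$ does not involve $d$. The proof begins with a discretization.

**Lemma 4.1.** *Let $\mathcal C$ be a nonempty convex set of quantile functions with values in $[a,b]$. There are a set $\Gamma\subset[0,1]$ of at most $N+2$ points and a compact convex set $Z$ of probability measures on $\Gamma$ such that $\mathcal C$ and $\{q_\mu:\mu\in Z\}$ are within Hausdorff distance $\ell\sqrt{2/N}$ in $L^2$. For the set $\mathcal C$ of §3, one may take $\Gamma=\{0,1/N,\dots,1\}\cup\{t^*\}$ and let $Z$ consist of the measures on $\Gamma$ that satisfy (5).*

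*Proof.* In general, average each $q\in\mathcal C$ over the $N$ equal subintervals of $(0,1)$. If $q$ varies by $\Delta_j$ on the $j$th subinterval, the squared error is at most $\sum_j\Delta_j^2/(4N)\le\ell^2/(4N)$. Averaging is linear, and it produces functions $q_\mu$ with $\mu$ supported on $\{0,1/N,\dots,1\}$. Let $Z$ be the closure of the set of these measures.

For the explicit choice, $\{q_\mu:\mu\in Z\}\subset\mathcal C$, so we need only approximate a given $q_\mu\in\mathcal C$. Let $T$ have law $\mu$, and put $e=E(T-t^*)_+=E(t^*-T)_+$. Round $T$ toward $t^*$ to a nearest point $T'$ of $\Gamma$. The numbers $e_+=E(T'-t^*)_+$ and $e_-=E(t^*-T')_+$ both lie in $[e-1/N,e]$.

If $e_+>e_-$, then on $\{T'>t^*\}$ replace $T'$ by $t^*$, independently with probability $1-e_-/e_+$. Act symmetrically if $e_->e_+$. The resulting variable $T''$ has mean $t^*$ and lies between $T$ and $t^*$. Consequently

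$$E|T-T''|=2e-2\min\{e_+,e_-\}\le2/N.$$

Let $\gamma$ be a supergradient of $\omega$ at $t^*$. The concave function $\omega(t)-\gamma t$ is largest at $t^*$, so its value at $T''$ is at least its value at $T$. Taking expectations gives $E\omega(T'')\ge E\omega(T)$. Hence the law $\mu''$ of $T''$ belongs to $Z$. Finally,

$$\|q_\mu-q_{\mu''}\|_{L^2}^2\le\ell\,\|q_\mu-q_{\mu''}\|_{L^1}\le\ell^2E|T-T''|\le2\ell^2/N.\qquad\square$$

*Proof of Theorem 4.1.* Take $\Gamma_i$ and $Z_i$ from Lemma 4.1. Write $q_\mu(u)=(q_{\mu_1}(u_1),\dots,q_{\mu_d}(u_d))$. Let $\mu^*$ minimize $\Phi(q_\mu)$ over $\prod_iZ_i$, with value $R_N$. By (3),

$$|R_N-R(f)|\le\Lambda D\sqrt{2/N}. \tag{8}$$

Let $H(\mu)=\sum_t\mu(t)\ln\mu(t)$, $\eta=(D/\Lambda)\sqrt{8\ln(N+2)/N}$, and $\eta_i=\eta/\ell_i^2$. For $n=1,\dots,N$, the procedure does the following.

1. For each $i$, it lets $\mu_i^n$ minimize $\sum_{s<n}\langle c_i^s,\mu\rangle+H(\mu)/\eta_i$ over $Z_i$.
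2. It draws a fresh uniform vector $U^n\in(0,1)^d$ and evaluates $f$ at $x^n=q_{\mu^n}(U^n)$, obtaining a subgradient $g^n$.
3. It sets $c_i^n(t)=\ell_ig_i^n\,\mathbf 1\{U_i^n\ge t\}$ for $t\in\Gamma_i$.

The output is $\bar V=N^{-1}\sum_nf(x^n)$.

We include the standard regret argument [18]. Fix $i$, and let $\Psi_n$ be the minimum over $Z_i$ of $\sum_{s\le n}\langle c_i^s,\mu\rangle+H(\mu)/\eta_i$. By Pinsker's inequality, $H$ is 1-strongly convex for the $\ell_1$ norm. Also, $c_i^n$ takes only the values $0$ and $\ell_ig_i^n$, so

$$|\langle c_i^n,\mu-\mu_i^n\rangle|\le\tfrac12\ell_i|g_i^n|\,\|\mu-\mu_i^n\|_1 .$$

Therefore

$$\begin{aligned}\Psi_n&\ge\Psi_{n-1}+\langle c_i^n,\mu_i^n\rangle+\min_{r\ge0}\Big\{\frac{r^2}{2\eta_i}-\frac{\ell_i|g_i^n|\,r}2\Big\}\\&=\Psi_{n-1}+\langle c_i^n,\mu_i^n\rangle-\frac{\eta\,(g_i^n)^2}8 .\end{aligned}$$

Since $-\ln(N+2)\le H\le0$, we have $\Psi_0\ge-\ln(N+2)/\eta_i$ and $\Psi_N\le\sum_n\langle c_i^n,\mu_i^*\rangle$. Summing over $n$ and $i$ gives

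$$\sum_{n,i}\langle c_i^n,\mu_i^n-\mu_i^*\rangle\le\frac{D^2\ln(N+2)}{\eta}+\frac{\eta N\Lambda^2}8=\Lambda D\sqrt{\frac{N\ln(N+2)}2}.$$

The left side equals $\sum_n\langle g^n,x^n-q_{\mu^*}(U^n)\rangle$. By convexity of $f$,

$$\bar V\le\frac1N\sum_nf(q_{\mu^*}(U^n))+\Lambda D\sqrt{\frac{\ln(N+2)}{2N}} . \tag{9}$$

Put $r=\Lambda D\sqrt{\ln(2/\delta)/(2N)}$. The terms of the average in (9) are independent with mean $R_N$. By Hoeffding's inequality, that average exceeds $R_N+r$ with probability at most $\delta/2$. Conditionally on the past, $f(x^n)$ has mean $\Phi(q_{\mu^n})\ge R_N$. Hence $\bar V<R_N-r$ with probability at most $\delta/2$. Combining these statements with (8) and (9) proves the theorem. □

For the bound of §3, each iteration solves $d$ entropy minimizations, each over a simplex with two additional linear constraints. The bound also combines well with a first-stage decision $x$. If the recourse function is jointly convex in $(x,\xi)$, as it is for random right-hand sides, then minimizing (6) over a convex set of decisions is a single convex program in $(x,\mu)$.

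**5. Limits on improvement.** From now on, all components have the same interval $[a,b]$, so that $D=\ell\sqrt d$. Let $\mathcal M$ be any nonempty family of distributions on $[a,b]$. Write $G_{\mathcal M}(f)$ for the infimum of $E^Pf$ over product measures with marginals in $\mathcal M$. Write $\widehat G_{\mathcal M}(f)$ for the infimum of $\Phi(q)$ when each $q_i$ is a finite convex combination of quantile functions of members of $\mathcal M$. We use the same notation for univariate functions.

Clearly $\widehat G_{\mathcal M}\le G_{\mathcal M}$, and Theorem 4.1 applies to $\widehat G_{\mathcal M}$. The next theorem shows that on averages of a univariate function, no valid procedure of subexponential cost does better.

**Theorem 5.1.** *Let $\varphi\colon\mathbb R\to\mathbb R$ be convex and $K$-Lipschitz, with $K>0$, and let $f_0(x)=d^{-1}\sum_i\varphi(x_i)$. Suppose a procedure makes at most $N$ evaluations and, on every instance $f$ with constant $K/\sqrt d$, outputs $V\le G_{\mathcal M}(f)$ with probability at least $1-\delta$. Then, on $f_0$ with subgradients given by the right derivative $\varphi'$, and for every $\varepsilon>0$,*

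$$\Pr\big(V>\widehat G_{\mathcal M}(\varphi)+\varepsilon K\ell\big)\le\delta+Ne^{-d\varepsilon^2/2}. \tag{10}$$

*Proof.* We construct a random convex function that has a small expectation under a hidden product distribution, yet agrees with $f_0$ at any fixed point with high probability.

*Step 1: Reduction to finite supports.* Let $P_1,\dots,P_k$ be finitely supported distributions on $[a,b]$, each dominating a member of $\mathcal M$. Denote their supports by $S_j$ and their quantile functions by $q^j$. Let $\lambda_j>0$ sum to one, and put

$$v=\int_0^1\varphi\Big(\sum_j\lambda_jq^j(u)\Big)\,du .$$

Such values $v$ come arbitrarily close to $\widehat G_{\mathcal M}(\varphi)$. Indeed, on a grid of mesh $r$, we may spread the mass in each cell to its two endpoints while preserving the mean. This gives a dominating distribution and moves the quantile function by at most $r$ in $L^1$. By continuity of probability from below, it suffices to prove (10) with $v$ in place of $\widehat G_{\mathcal M}(\varphi)$.

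*Step 2: Dual potentials.* Among all couplings of variables $X_j\sim P_j$, the expectation $E\varphi(\sum_j\lambda_jX_j)$ is maximized by $X_j=q^j(U)$ (Meilijson and Nádas [13]). This maximization is a finite linear program with value $v$. By duality, there are functions $\chi_j\colon S_j\to\mathbb R$ with $\sum_j\lambda_jE^{P_j}\chi_j=v$ and

$$\varphi\Big(\sum_j\lambda_jx_j\Big)\le\sum_j\lambda_j\chi_j(x_j)\qquad\text{for all }x_j\in S_j. \tag{11}$$

Replace each $\chi_j$ in turn by the smallest function for which (11) still holds. The new function is a maximum of $K$-Lipschitz functions of $x_j$, so it is $K$-Lipschitz. The dual objective cannot increase, so it remains $v$. By adding constants whose $\lambda$-weighted sum is zero, we may also assume that $E^{P_j}\chi_j=v$ for every $j$.

For $|\gamma|\le K$, define

$$\psi_j(\gamma)=\max_{x\in S_j}\{\gamma x-\chi_j(x)\}.$$

Let $\varphi^*$ be the convex conjugate of $\varphi$. Its domain is contained in $[-K,K]$. By (11),

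$$\sum_j\lambda_j\psi_j(\gamma)\le\varphi^*(\gamma). \tag{12}$$

A maximum is at least an average, and $\chi_j\ge v-K\ell$ on $S_j$. Hence

$$\min\{\gamma a,\gamma b\}-v\le\psi_j(\gamma)\le\max\{\gamma a,\gamma b\}-v+K\ell . \tag{13}$$

For fixed $\gamma$, the numbers $\psi_j(\gamma)$ therefore lie in an interval of length $2K\ell$.

*Step 3: The hidden function.* For $J\in\{1,\dots,k\}^d$, define

$$f_J(x)=\frac1d\sup_{g\in(\operatorname{dom}\varphi^*)^d}\Big\{\langle g,x\rangle-\max\Big\{\sum_i\varphi^*(g_i),\ \sum_i\psi_{J_i}(g_i)-d\varepsilon K\ell\Big\}\Big\}. \tag{14}$$

This function is convex and $(K/\sqrt d)$-Lipschitz, and $f_J\le f_0$. For $x\in\prod_iS_{J_i}$, we have $g_ix_i-\psi_{J_i}(g_i)\le\chi_{J_i}(x_i)$, and so

$$f_J(x)\le\frac1d\sum_i\chi_{J_i}(x_i)+\varepsilon K\ell .$$

Integrate this against $P_{J_1}\times\dots\times P_{J_d}$, which dominates a product of members of $\mathcal M$. The result is

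$$G_{\mathcal M}(f_J)\le v+\varepsilon K\ell\qquad\text{for every }J. \tag{15}$$

Call $x$ *concealed* if the vector $g$ with $g_i=\varphi'(x_i)$ satisfies

$$\sum_i\psi_{J_i}(g_i)\le\sum_i\varphi^*(g_i)+d\varepsilon K\ell .$$

At such a point, the tangent plane of $f_0$ with slope $g/d$ is one of the affine functions in (14). Thus $f_J(x)=f_0(x)$, and $g/d$ is a subgradient of $f_J$ at $x$. We make $f_J$ an instance by choosing this subgradient at concealed points and the subgradient of least norm elsewhere.

*Step 4: Indistinguishability.* Draw $J_1,\dots,J_d$ independently from $\lambda$, and independently of the procedure's random numbers. By (12), (13), and Hoeffding's inequality, a fixed point fails to be concealed with probability at most

$$\exp\Big(-\frac{2d(\varepsilon K\ell)^2}{(2K\ell)^2}\Big)=e^{-d\varepsilon^2/2}.$$

Run the procedure on $f_0$. Its evaluation points are independent of $J$, so all of them are concealed except with probability $Ne^{-d\varepsilon^2/2}$. When all are concealed, the run on $f_J$ with the same random numbers is identical, by induction on the evaluations. By (15) and the hypothesis, the output on $f_J$ exceeds $v+\varepsilon K\ell$ with probability at most $\delta$. Adding the two probabilities gives (10). □

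We can now locate the threshold.

**Theorem 5.2.** *Fix $a<m<b$ and $0<\sigma^2\le(m-a)(b-m)$, and give these data to all $d$ components. For $\tau\in[0,1]$ and $\varepsilon\in(0,1)$, consider procedures that satisfy, for any given $\Lambda>0$ and every instance with constant $\Lambda$,*

$$\Pr\big(G_\tau(f)-\varepsilon\Lambda D\le V\le G(f)\big)\ge2/3. \tag{16}$$

*(i) If $\tau\le\theta$, then $O(\varepsilon^{-2}\ln(2/\varepsilon))$ evaluations suffice, with an absolute implied constant.*

*(ii) If $\tau>\theta$ and $\varepsilon<(\tau-\theta)\sigma^2/(4\ell^2)$, then the number of evaluations must be at least*

$$\frac13\exp\Big(\frac{(\tau-\theta)^2\sigma^4}{32\,\ell^4}\,d\Big).$$

*Proof.* For (i), apply Theorem 4.1 to the sets of §3, with $\delta=1/3$ and $2\varepsilon_N\le\varepsilon$. Output $V=\bar V-\varepsilon_N\Lambda D$. With probability at least $2/3$, we have $R(f)-\varepsilon\Lambda D\le V\le R(f)$. Theorem 3.1 and $G_\tau\le G_\theta$ give (16).

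For (ii), let $\mathcal M$ be the family of distributions on $[a,b]$ with mean $m$ and variance $\sigma^2$. Let $\varphi(x)=(x-m)^2$ on $[a,b]$, continued by its tangent lines, and take $K=2\ell$. Then $\Lambda D=K\ell=2\ell^2$, and Lemma 3.1 gives $\widehat G_{\mathcal M}(\varphi)\le\theta\sigma^2$. By Theorem 5.1 with $\delta=1/3$, the output on $f_0$ satisfies

$$\Pr(V>\theta\sigma^2+r)\le\frac13+N\exp\Big(-\frac{dr^2}{8\ell^4}\Big)\qquad\text{for all }r>0. \tag{17}$$

Take $r=(\tau-\theta)\sigma^2/2$. Since $G_\tau(f_0)=\tau\sigma^2$ and $2\ell^2\varepsilon<r$, condition (16) makes the left side of (17) at least $2/3$. The bound on $N$ follows. □

The obstruction in (17) occurs on a very simple function. Every admissible distribution gives $f_0$ the expectation $\sigma^2$. Yet evaluations alone cannot certify appreciably more than $\theta\sigma^2$ at subexponential cost.

Exponential growth is the correct order above the threshold. Evaluate $f$ on a uniform product grid with $(\lceil1/\varepsilon\rceil+1)^d$ points. The maximum of the resulting tangent planes lies below $f$ and within $\varepsilon\Lambda D$ of it. Its sharp bound therefore satisfies (16) with $\tau=1$.

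Randomization is needed in part (i), for a familiar reason (compare [5]). Translate so that $m=0$, and suppose a valid deterministic procedure evaluates $f_0(x)=\|x\|^2/d$ at $x^1,\dots,x^N$. It would receive the same answers from

$$f(x)=d^{-1}\max_n\{2\langle x^n,x\rangle-\|x^n\|^2\}.$$

For any admissible $\xi$, Hoeffding's lemma gives $E\exp\big(2\ell^{-2}(2\langle x^n,\xi\rangle-\|x^n\|^2)\big)\le1$. Hence $V\le Ef(\xi)\le\ell^2\ln N/(2d)$. For subexponential $N$ this tends to zero, which is Jensen's bound.

**6. Extensions to other marginal information.** Theorems 4.1 and 5.1 together classify all families of marginals. We say that a procedure *estimates $G_{\mathcal M}$ to accuracy $\varepsilon$* if, on every instance, its output is within $\varepsilon\Lambda D$ of $G_{\mathcal M}(f)$ with probability at least $2/3$.

**Theorem 6.1.** *Let $\mathcal M$ be a nonempty family of distributions on $[a,b]$.*

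*(i) If $\widehat G_{\mathcal M}(\varphi)=G_{\mathcal M}(\varphi)$ for every univariate Lipschitz convex $\varphi$, then in every dimension $G_{\mathcal M}$ can be estimated to accuracy $\varepsilon\in(0,1)$ with $O(\varepsilon^{-2}\ln(2/\varepsilon))$ evaluations.*

*(ii) Otherwise, there is an $\varepsilon>0$, independent of $d$, such that estimating $G_{\mathcal M}$ to accuracy $\varepsilon$ requires at least $\frac13e^{d\varepsilon^2/2}$ evaluations.*

*Proof.* For (i), consider a product measure that is feasible for $\widehat G_{\mathcal M}$. Integrating $f$ over all components but one gives a univariate Lipschitz convex function. By hypothesis, the remaining marginal can be replaced by a member of $\mathcal M$ with an arbitrarily small increase in the expectation. Doing so for each component in turn shows that $G_{\mathcal M}(f)=\widehat G_{\mathcal M}(f)$. Theorem 4.1 now applies.

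For (ii), choose a $K$-Lipschitz convex $\varphi$ and $\varepsilon>0$ with $G_{\mathcal M}(\varphi)-\widehat G_{\mathcal M}(\varphi)=4\varepsilon K\ell$. Take $\Lambda=K/\sqrt d$, and subtract $\varepsilon\Lambda D=\varepsilon K\ell$ from an estimate of accuracy $\varepsilon$. The result $V$ satisfies the hypothesis of Theorem 5.1 with $\delta=1/3$. Since $G_{\mathcal M}(f_0)=G_{\mathcal M}(\varphi)$, on $f_0$ we have $V\ge\widehat G_{\mathcal M}(\varphi)+2\varepsilon K\ell$ with probability at least $2/3$. Inequality (10) gives the claim. □

Edirisinghe's bound belongs to case (i), because its family has one member. The Dokov-Morton bound behaves differently.

**Corollary 6.1.** *Let all components have the same data and the same parameters $y\in(B,b)$ and $z\in(a,A)$. There is an $\varepsilon>0$, independent of $d$, such that estimating $L(y,z)$ to accuracy $\varepsilon$ requires at least $\frac13e^{d\varepsilon^2/2}$ evaluations.*

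*Proof.* We have $L(y,z)=G_{\mathcal M}(f)$ for $\mathcal M=\{Q_1,Q_{1'},Q_2,Q_{2'}\}$. These four distributions have atoms at $A_y$, $y$, $B_z$, and $z$, respectively, and $A_y<A<B<B_z$. Note that $y\ge B_z$ if and only if $z\le A_y$, since both say that $(y-m)(m-z)\ge\sigma^2$.

*Case 1: $y\ge B_z$.* The average of the quantile functions of $Q_1$ and $Q_2$ takes values in $I=[(A_y+A)/2,\,(B+B_z)/2]$.

*Case 2: $y<B_z$.* The average of the quantile functions of $Q_{1'}$ and $Q_{2'}$ takes values in $I=[(z+A)/2,\,(B+y)/2]$.

In both cases, none of $A_y$, $y$, $B_z$, and $z$ lies in $I$. For $\varphi(x)=\operatorname{dist}(x,I)$, we therefore have $\widehat G_{\mathcal M}(\varphi)=0<G_{\mathcal M}(\varphi)$. Apply Theorem 6.1(ii). □

The hard instances in this corollary are small recourse problems. The conjugate $\varphi^*$ is a maximum of two linear functions on $[-1,1]$, and each $\psi_j$ is a maximum of at most three affine functions. Thus (14) is a linear program with $O(d)$ variables and constraints. Its dual expresses $f_J$ as a recourse function with $x$ on the right-hand side.

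**7. Summary.** We have studied lower bounds on the expectation of a Lipschitz convex function of independent, bounded random variables with known means and variances. Replacing each variance constraint by one linear inequality on the quantile function gives a bound that dominates Edirisinghe's and captures the fraction $1/(1+\ln(1/\rho))$ of the variance. Up to a prescribed additive error and failure probability, it can be computed with a number of evaluations independent of the dimension. For components with common data, every larger fraction costs exponentially many evaluations.

Two questions remain. First, our impossibility results concern procedures that learn about the function only through evaluations. We do not know whether the same threshold governs polynomial-time algorithms that can read the recourse problem. Second, Theorem 5.1 identifies the best subexponential bound on each average of a univariate function. The corresponding question for an individual nonseparable function is open.
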